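# Maximum Accessibility Network Design with Gravity Weights: No Slack on Planar Networks, a Factor of Three in General

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chan, Lin and Saxe plan cycling networks by choosing links, within a budget, to maximize the number of jobs reachable within a time limit. They find that greedy expansion misses projects that are valuable only in combination. We ask which combinations a greedy planner must consider to obtain a guarantee. With arbitrary origin-destination weights, the problem contains densest $k$-subgraph. We show that with the product weights of their application, it suffices to consider *hubs*: a tree that collects residents, joined at one node to a tree that reaches jobs. On planar networks, adding hubs greedily gives a polylogarithmic approximation in quasi-polynomial time, for polynomially bounded integer data, and relaxes neither the budget nor the time limit. On general networks, such a guarantee holds if the time limit may be tripled. Under a standard complexity assumption, no smaller factor suffices. The planar result rests on a selection theorem: if many resident-job pairs are within time $T$, then many are within the same time $T$ through a single node.

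## 1. Introduction

This paper studies the approximability of the maximum accessibility network design problem (MaxANDP) of Chan, Lin and Saxe (2022). A planner upgrades road links subject to a budget. Each origin-destination (OD) pair then takes a shortest path in the resulting low-stress network and earns a reward that decreases with travel time.

### 1.1. Problem Motivation: Projects That Matter Only in Combination

In their Toronto study, Chan et al. outperform a greedy rule that adds one project at a time. They trace the improvement to groups of projects that achieve little separately but together join low-stress "islands." This raises a question that, to our knowledge, has not been asked. *Is there a simple family of project bundles such that adding bundles greedily is provably good?*

For arbitrary OD weights this is unlikely, even on a star (Remark 1). The Toronto weights, however, are job counts at the destination. They therefore have the product form $q^{od}=p_ow_d$ of a gravity model. We show that this feature of the data changes the approximability of the problem.

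### 1.2. Technical Challenge

The difficulty lies in the time limit. A standard way to bundle OD pairs is to reroute them through a common node. In a planar network, shortest-path separators do so with a detour of $\varepsilon T$ (Thorup 2004). Accessibility can vanish under such a detour, because every pair may be close to the limit.

Our approach compares a pair's detour with its own *slack*, the amount by which its travel time falls short of $T$. When two routes cross and all four associated OD pairs have similar slack, switching routes costs only a fraction of that slack. Planarity forces many crossings. Product weights ensure that the pairs created by switching also earn rewards.

### 1.3. Contributions

1. We prove a selection theorem for planar networks with an exact distance threshold (Theorem 1). It implies that hubs capture a polylogarithmic fraction of the accessibility of any design (Theorem 2). A logarithmic loss is unavoidable (Proposition 1).
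2. We reduce MaxANDP with gravity weights to a single-source tree problem. This gives a polylogarithmic approximation on planar networks, in quasi-polynomial time, for every nonincreasing impedance function (Theorem 3). The result extends to networks that exclude a fixed minor.
3. For general networks, we determine the relaxation of the time limit that such a guarantee requires. A factor of 3 suffices, and no smaller factor does unless NP has quasi-polynomial algorithms (Theorems 3 and 4).

Proofs are collected in the Electronic Companion that follows the references.

## 2. Literature Review

**Accessibility and budgeted network design.** Chan et al. (2022) bound the error caused by sampling OD pairs and solve the sampled problem by integer programming. We know of no earlier approximation guarantee for MaxANDP with gravity weights. Without a time limit, connecting many pairs cheaply is the $k$-forest problem, which Hajiaghayi and Jain (2006) related to densest $k$-subgraph. Bateni and Hajiaghayi (2012) exploit product weights for Euclidean Steiner forest problems, also without a time limit.

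**Length-constrained network design.** Our hubs are a form of the junction trees of Chekuri et al. (2010). Chekuri and Jain (2025) combine junction trees with Thorup's separators for directed Steiner forest in planar graphs. With length bounds, Chekuri and Jain (2026) obtain polylogarithmic cost guarantees while exceeding the bound by a logarithmic factor. Hershkowitz et al. (2026) study the planar problems with constant length slack. These works connect an arbitrary list of pairs in polynomial time, so their results and ours are not directly comparable. We maximize under a budget and require product weights, and in return our planar reduction needs no length slack.

**Tools.** Our single-source subroutines are those of Ghuge and Nagarajan (2022) and Charikar et al. (1999). The greedy analysis follows Khuller et al. (1999). Lemma 2 uses random sampling and a sparse Voronoi adjacency graph, in the spirit of Clarkson and Shor (1989) and Pyrga and Ray (2008). The factor 3 arises from a clustering step like that of Hochbaum and Shmoys (1986). The hardness proof adapts the label cover reductions of Dodis and Khanna (1999) and Kortsarz (2001). The main new ingredients are the slack argument of Lemma 3 and the overlap bound in the proof of Theorem 2.

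## 3. Model Preliminaries

### 3.1. The Design Problem

Let $G=(V,E)$ be an undirected road network. Link $e$ has an integer cost $c_e\ge0$ and an integer travel time $t_e\ge0$. Links that are already low-stress cost zero. Node $v$ holds $p_v$ residents and $w_v$ jobs, both nonnegative integers. For a subgraph $I$, we write $c(I)$, $p(I)$ and $w(I)$ for its total cost, population and jobs.

A *design* is a spanning subgraph $H$ of $G$, and $t_H(o,d)$ is the shortest travel time in $H$. The budget $B$ and the time limit $T$ are positive integers. The impedance function $g\ge0$ is nonincreasing and vanishes beyond $T$. Define

$$F_\lambda(H)=\sum_{o,d\in V}p_ow_d\,g\big(t_H(o,d)/\lambda\big),\qquad \mathrm{OPT}=\max\{F_1(H): c(H)\le B\}.$$

Thus $F_1$ is the true objective, and $F_\lambda$ allows trips to take $\lambda$ times as long. The rectangular impedance used for Toronto corresponds to

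$$A_\tau(H)=\sum_{o,d\in V}p_ow_d\,\mathbf 1\big[t_H(o,d)\le\tau\big]$$

with $\tau=T$. This is the location-based model of Chan et al. with two-way links, a separate decision for each link, and no intersection upgrades. Remark 4 treats directed links.

We measure running times and approximation ratios in terms of

$$N=\max\{2,|V|,|E|,B,T,p(V),w(V)\}.$$

In effect, numbers are written in unary. *Quasi-polynomial* means $2^{(\log N)^{O(1)}}$.

**Remark 1 (Arbitrary weights).** Take a star with unit costs and times, rectangular impedance, $T=2$ and $B=k$. Let $q^{od}$ be the adjacency matrix of a graph on the leaves. MaxANDP is then densest $k$-subgraph, for which no polylogarithmic approximation is known even in quasi-polynomial time. See Manurangsi (2017) for hardness results.

**Remark 2 (Trips within a zone).** Our objective includes the terms with $o=d$. To exclude them, declare each node an origin or a destination by pairwise independent fair coins, and try all polynomially many outcomes. This loses a factor of 4.

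### 3.2. Hub Systems

The *depth* of a rooted tree is the largest travel time from its root along the tree. A *hub of horizon $\tau$* is a pair $(I,J)$ of trees in $G$ with a common root such that

$$\operatorname{depth}(I)+\operatorname{depth}(J)\le\tau.$$

Every resident on $I$ can then reach every job on $J$ within time $\tau$.

A *hub system* is a collection of hubs $(I_i,J_i)$ of the same horizon. Its cost and value are

$$\sum_i\big(c(I_i)+c(J_i)\big)\qquad\text{and}\qquad p\Big(\bigcup_i I_i\Big)\cdot\min_i w(J_i).$$

A shared link is charged every time it is used, so hubs cannot benefit from one another. The union of the hubs has $A_\tau$ at least the value of the system.

## 4. Designing with Hubs

Section 4.1 shows that good hub systems exist, and Section 4.2 shows how to find them. Section 4.3 gives the matching hardness result for general networks.

### 4.1. Theoretical Properties

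We regard residents and jobs as individual objects located at nodes.

**Theorem 1 (Selection).** *Let $H$ be planar, let $\tau\ge0$ be an integer, and let $O$ and $D$ be nonempty sets of residents and jobs. Suppose that each resident in $O$ is within time $\tau$ of at least $a>0$ jobs in $D$, and each job in $D$ is within time $\tau$ of at least $b>0$ residents in $O$. Then there are a node $z$ and a number $r$ such that*

$$|\{o\in O:t_H(o,z)\le r\}|\ge\theta b,\qquad |\{d\in D:t_H(z,d)\le\tau-r\}|\ge\theta a,$$

*where $\theta=\Omega(1/\log^3(\tau+2))$.*

The two radii add up to exactly $\tau$, and $\theta$ does not depend on the size of the network. Applying Theorem 1 repeatedly gives the first part of the next result.

**Theorem 2 (Hub systems).** *Let $c(H)\le B$ and $\tau\in\{0,\dots,T\}$.*

*(i) If $H$ is planar, there is a hub system of horizon $\tau$, cost at most $B$, and value $\Omega(A_\tau(H)/\log^{10}N)$.*

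*(ii) For any $H$, there is a hub system of horizon $3\tau$, cost at most $B$, and value $\Omega(A_\tau(H)/\log N)$.*

Up to a polylogarithmic factor, the only complementarities that matter in a planar network are therefore those inside one hub. The loss cannot be made constant.

**Proposition 1.** *For every $m\ge2$ there is a planar instance with $O(m^2)$ nodes and $\log T=\Theta(m)$ in which a feasible design has $A_T=m^2$, while every hub system of horizon $T$ and cost at most $B$ has value at most $2m$.*

The gap in Proposition 1 is polynomial in the number of nodes. Any polylogarithmic bound in Theorem 2(i) must thus involve the precision of the travel times.

### 4.2. Algorithm

An *$(\alpha,\mu)$-oracle*, with $\alpha,\mu\ge1$, receives a root $z$, a radius $r$, a budget $b$, and nonnegative integer node prizes $\pi$. It returns a subgraph that contains $z$, costs at most $\mu b$, and connects each of its nodes to $z$ within time $r$. Its prize must be at least $1/\alpha$ times that of any tree rooted at $z$ with depth at most $r$ and cost at most $b$.

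**Algorithm 1 (Greedy hub expansion).** The inputs are a horizon $\tau$ and a job target $a$. Start with $\pi=p$ and an empty list.

1. For every node $z$, integer $r\in[0,\tau]$, and integers $b_1,b_2\ge0$ with $b_1+b_2\le B$, compute $I=\mathrm{oracle}(z,r,b_1,\pi)$ and $J=\mathrm{oracle}(z,\tau-r,b_2,w)$. Call $(I,J)$ a *candidate*, with *charge* $b_1+b_2$, if $\pi(I)>0$ and $w(J)\ge a$.
2. If there is no candidate, return the union of the list. Otherwise, append the candidate with the largest ratio of $\pi(I)$ to charge, where charge zero gives ratio $\infty$. Set $\pi=0$ on its subgraph $I$.
3. If the total charge is at most $B$, go to Step 1. Otherwise, return the last candidate or the union of the earlier ones, whichever has larger $A_\tau$.

**Proposition 2.** *Suppose that a hub system of horizon $\tau\le3T$, cost at most $B$, and value $\Phi>0$ exists. For some $a\in\{1,\dots,N\}$, Algorithm 1 makes $N^{O(1)}$ oracle calls and returns a design of cost at most $\mu B$ with $A_\tau\ge\Phi/(4\alpha^2)$.*

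Combining this reduction with known oracles gives our main result.

**Theorem 3 (Approximation).** *In quasi-polynomial time, one can compute a design $H$ with $c(H)\le B$ such that*

*(i) $F_1(H)=\Omega(\mathrm{OPT}/\log^{13}N)$, if $G$ is planar;*

*(ii) $F_3(H)=\Omega(\mathrm{OPT}/\log^4N)$, for any $G$.*

*For fixed $\delta,\varepsilon>0$, both statements also hold in time $N^{O(1)}$, with ratio $O(N^\delta)$ and cost at most $(1+\varepsilon)B$.*

Only the oracle takes more than polynomial time. A polynomial-time polylogarithmic approximation for the planar single-source problem would therefore give one for planar MaxANDP with gravity weights.

**Remark 3 (Overpasses).** Fix $h\ge3$ and let $k=\binom h2$. For networks with no $K_h$ minor, Theorems 1, 2(i) and 3(i) hold with exponents $k$, $2k+4$ and $2k+7$. This covers road networks with any fixed number of overpasses. The proofs are written in this generality.

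**Remark 4 (Directed links).** Theorem 3(i) also holds for directed planar networks, with cost at most $2B$ (Section EC.3.3).

### 4.3. The Factor Three Is Sharp

**Theorem 4 (Hardness).** *Fix $\lambda\in[1,3)$ and $\varepsilon\in(0,1)$. Unless every problem in NP has a quasi-polynomial algorithm, no quasi-polynomial algorithm can always return a design with*

$$c(H)\le2B\qquad\text{and}\qquad F_\lambda(H)\ge\mathrm{OPT}/2^{\log^{1-\varepsilon}N}.$$

*This holds for rectangular impedance and $p_v,w_v\in\{0,1\}$.*

Under this assumption, we obtain two exact boundaries for polylogarithmic approximation in quasi-polynomial time. On general networks, it is possible if and only if $\lambda\ge3$. With $\lambda=1$, it is possible on a minor-closed class of networks if and only if the class omits some graph.

## 5. Conclusion

With gravity weights, greedy expansion gains a worst-case guarantee once it adds hubs in place of single projects. Planar networks need no relaxation of the time limit, and general networks need a factor of exactly three.

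These results classify the problem. The ratios are too large to certify a real plan, and we have not tested the algorithm on data. The guarantee also concerns total accessibility. Whether the *increase* over the existing network admits a similar approximation remains open, as do the best exponent in Theorem 1 and the treatment of intersection upgrades.

---

# Electronic Companion

When $H$ and $\tau$ are fixed, we write $t=t_H$. A resident $o$ and a job $d$ are *partners* if $t(o,d)\le\tau$.

## EC.1. Proof of the Selection Theorem

We use planarity only through the following two properties.

**Lemma 1.** *Planar graphs satisfy (P1) and (P2) with $\Delta=5$ and $k=3$. For $h\ge3$, graphs with no $K_h$ minor satisfy them with some $\Delta=\Delta(h)$ and $k=\binom h2$.*

*(P1) Every simple minor has an orientation with all outdegrees at most $\Delta$.*

*(P2) Let $u_1,\dots,u_k,v_1,\dots,v_k$ be nodes, not necessarily distinct, and let $P_{ij}$ be a path from $u_i$ to $v_j$. Then $P_{ij}$ and $P_{i'j'}$ share a node for some $i\ne i'$ and $j\ne j'$.*

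*Proof.* Every simple minor has a node of degree at most $\Delta$, by Euler's formula or by Mader (1967). Removing such nodes in turn gives (P1).

For planar graphs, (P2) follows from the van Kampen–Flores theorem: under any continuous map from $K_{3,3}$ to the plane, two disjoint edges have intersecting images (see Matoušek 2003).

In the excluded-minor case, suppose (P2) fails. Index the nodes $v$ by the two-element subsets of $\{1,\dots,h\}$, and let $U_i=\bigcup_{j\ne i}P_{i,\{i,j\}}$ for $i\le h$. The sets $U_i$ and $U_j$ can meet only in $P_{i,\{i,j\}}\cap P_{j,\{i,j\}}$. Also $u_i\notin U_j$, because $u_i$ lies on two paths with different second indices. For each $i<j$, truncate $P_{i,\{i,j\}}$ just before it first meets $P_{j,\{i,j\}}$. The resulting sets are disjoint, connected and pairwise adjacent. They form a $K_h$ minor, a contradiction. ∎

### EC.1.1. Finding a Dense Block

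**Lemma 2.** *Under the hypotheses of Theorem 1, there are $X\subseteq O$ and $Y\subseteq D$, with $|X|\ge b$ and $|Y|\ge a/8$, such that at least $|X||Y|/(4\Delta)$ pairs in $X\times Y$ are partners.*

*Proof.* Let $\Gamma(d)$ be the set of partners of $d$ in $O$, and put

$$C(d)=\Big\{d'\in D:|\Gamma(d)\cap\Gamma(d')|\ge\frac{|\Gamma(d)|}{4\Delta}\Big\}.$$

It suffices to find $d$ with $|C(d)|\ge a/8$, since we can then take $X=\Gamma(d)$ and $Y=C(d)$. As $d\in C(d)$, we may assume $a\ge2$.

*We first build a sparse graph on a sample of jobs.* Include each job of $D$ in a set $S$ independently with probability $\rho=2/a$. Move each sampled job to its own new leaf, attached by a link of time zero. This preserves planarity and excluded clique minors.

Grow a shortest-path forest rooted at these leaves. It assigns each node $z$ that can reach $S$ to a nearest sampled job $\nu(z)$, with $\nu(d)=d$ for $d\in S$. Contracting its trees gives a simple minor $\mathcal D$ with node set $S$.

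*Next, we show that each resident's sampled partners are connected in $\mathcal D$.* Let $d\in S$ be a partner of $o$, and let $z$ lie on a shortest path from $o$ to $d$. Then

$$t(o,\nu(z))\le t(o,z)+t(z,d)\le\tau.$$

The path thus projects to a walk in $\mathcal D$ from $\nu(o)$ to $d$ that visits only partners of $o$. A resident with $j$ sampled partners therefore has at least $j-1$ edges of $\mathcal D$ among them. Summing over residents gives

$$\sum_{d\in S}|\Gamma(d)|-|O|\le\sum_{dd'\in E(\mathcal D)}|\Gamma(d)\cap\Gamma(d')|.$$

*Finally, we take expectations.* Orient $\mathcal D$ by (P1) and charge each edge to its tail. The right-hand side is at most

$$\sum_{d\in S}|\Gamma(d)|\Big(\frac14+\big|(C(d)\setminus\{d\})\cap S\big|\Big).$$

Let $e=\sum_{d\in D}|\Gamma(d)|$. Since $|O|\le e/a=\rho e/2$, we obtain

$$\frac{\rho e}{2}\le\frac{\rho e}{4}+\rho^2e\max_d|C(d)|.$$

Hence $\max_d|C(d)|\ge1/(4\rho)=a/8$. ∎

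### EC.1.2. Finding a Common Node

The slack $\tau-t(o,d)$ of a pair of partners is an integer in $[0,\tau]$. These integers are covered by $\Lambda=O(\log(\tau+2))$ intervals of the form $[\sigma,3\sigma/2]$, including the one with $\sigma=0$.

**Lemma 3.** *Suppose that at least a fraction $\delta_0>0$ of the pairs in $X\times Y$ are partners, and let $\theta_0=(\delta_0/\Lambda)^k/k^4$. There are $z$ and $r$ such that at least $\theta_0|X|$ residents in $X$ have $t(o,z)\le r$, and at least $\theta_0|Y|$ jobs in $Y$ have $t(z,d)\le\tau-r$.*

*Proof.* Choose $\sigma$ so that at least a fraction $\delta=\delta_0/\Lambda$ of the pairs in $X\times Y$ satisfy

$$\tau-\tfrac32\sigma\le t(o,d)\le\tau-\sigma. \tag{EC.1}$$

Call these pairs *regular*. Fix a shortest path, called its *route*, for each regular pair.

*We first list the possible choices of $z$ and $r$.* For the route $Q$ of a regular pair $(o_0,d_0)$ and a node $z$ on $Q$, define

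$$X(Q,z)=\{o\in X:t(o,z)\le t(o_0,z)+\sigma/2\},$$

$$Y(Q,z)=\{d\in Y:t(z,d)\le t(z,d_0)+\sigma/2\}.$$

The two radii sum to $t(o_0,d_0)+\sigma\le\tau$. Call a subset of $X$ or $Y$ *small* if it contains less than a fraction $\theta_0$ of that set. If the lemma fails, then for every $(Q,z)$ one of these two sets is small.

As $z$ moves from $o_0$ to $d_0$, the triangle inequality shows that $X(Q,z)$ grows and $Y(Q,z)$ shrinks. Let $X_Q$ be the union of those sets $X(Q,z)$ that are small, and define $Y_Q$ likewise. Because the sets are nested, $X_Q$ and $Y_Q$ are small.

*Next, we examine a crossing.* Suppose that all four pairs in $\{o_0,o\}\times\{d_0,d\}$ are regular, and that the route of $(o,d)$ meets $Q$ at $z$. By (EC.1),

$$t(o,z)+t(z,d)\le\tau-\sigma,\qquad t(o_0,z)+t(z,d)\ge\tau-\tfrac32\sigma.$$

Subtracting gives $o\in X(Q,z)$. In the same way, $t(o,z)+t(z,d_0)\ge\tau-\frac32\sigma$ gives $d\in Y(Q,z)$. Consequently,

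$$o\in X_Q\quad\text{or}\quad d\in Y_Q. \tag{EC.2}$$

*Finally, we count crossings.* Let $\kappa_{i,j}$ be the probability that $i$ residents from $X$ and $j$ jobs from $Y$, drawn independently and uniformly, form only regular pairs. Let $\varphi$ be the fraction of $X$ that forms a regular pair with each of $k$ random jobs. Jensen's inequality gives $\mathbb E\varphi=\kappa_{1,k}\ge\delta^k$. Since $\varphi$ and $\varphi^{k-1}$ are nonnegatively correlated,

$$\kappa_{k,k}=\mathbb E\varphi^k\ge\mathbb E\varphi\cdot\mathbb E\varphi^{k-1}\ge\delta^k\kappa_{k-1,k}.$$

By symmetry, $\kappa_{k,k}\ge\delta^k\kappa_{k,k-1}$. Also $\kappa_{k,k}>0$.

Draw $o_1,\dots,o_k$ and $d_1,\dots,d_k$. If all $k^2$ pairs are regular, (P2) and (EC.2) give $i<i'$ and $j\ne j'$ such that $o_{i'}\in X_Q$ or $d_{j'}\in Y_Q$, where $Q$ is the route of $(o_i,d_j)$. There are fewer than $k^4/2$ choices of indices.

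Fix one choice and condition on all draws except $o_{i'}$. This shows that the probability that all pairs are regular and $o_{i'}\in X_Q$ is at most $\theta_0\kappa_{k-1,k}$. The corresponding bound for $d_{j'}$ is $\theta_0\kappa_{k,k-1}$. Therefore

$$\kappa_{k,k}<\frac{k^4}{2}\theta_0(\kappa_{k-1,k}+\kappa_{k,k-1})\le k^4\theta_0\delta^{-k}\kappa_{k,k}=\kappa_{k,k},$$

a contradiction. ∎

**Proof of Theorem 1.** Apply Lemma 3, with $\delta_0=1/(4\Delta)$, to the sets from Lemma 2. Take $\theta=\theta_0/8=\Omega(\Lambda^{-k})$. ∎

## EC.2. Proofs of the Results on Hub Systems

The following lemma prevents a hub from paying twice for the same link.

**Lemma 4.** *Let $X$ and $Y$ be nonempty sets of residents and jobs on a tree $U$. Suppose that every pair in $X\times Y$ is within time $\tau$ along $U$. Then $U$ contains a hub $(I,J)$ of horizon $\tau$ such that $c(I)+c(J)\le c(U)$, the tree $I$ holds at least a third of $X$, and $J$ holds at least half of $Y$.*

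*Proof.* Choose $z$ so that each component of $U-z$ holds at most half of $X$. We divide these components between two subtrees that share only $z$ and each hold at least a third of $X$. If some component holds at least a third, use it for the first subtree. Otherwise, start from $z$ and add components until the first subtree holds at least a third. In both cases the second subtree, which includes $z$, also holds at least a third.

One of the subtrees holds at least half of $Y$. Let $J$ be the union of the paths from $z$ to those jobs. Let $I$ be the union of the paths from $z$ to the members of $X$ in the other subtree. The sum of the depths is the length of a path in $U$ from $X$ to $Y$, so it is at most $\tau$. ∎

### EC.2.1. Proof of Theorem 2(i)

Let $R$ be the set of pairs of partners, so that $|R|=A_\tau(H)$. We may assume $R\ne\emptyset$. The *degree* of a resident or job is its number of partners. Positive degrees fall into at most $\ell=1+\lfloor\log_2N\rfloor$ classes $[2^i,2^{i+1})$.

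*We first make the degrees nearly uniform.* Arrange $R$ in an $\ell\times\ell$ table by the classes of the resident and the job. Discard every cell that holds less than a fraction $1/(4\ell)$ of its row or of its column. This discards at most half of $R$.

The largest remaining cell gives residents $O_1$ with degrees in $[a,2a)$ and jobs $D_1$ with degrees in $[b,2b)$. The number $e$ of pairs of partners in $O_1\times D_1$ satisfies

$$e\ge\frac{|R|}{2\ell^2},\qquad e\ge\frac{a|O_1|}{4\ell},\qquad e\ge\frac{b|D_1|}{4\ell}.$$

*Next, we extract disjoint groups.* Put $\eta=\theta/(16\ell)$, $\beta=\lceil\eta b\rceil$ and $\gamma=\lceil\eta a\rceil$. Repeat the following step while more than $e/2$ of the $e$ pairs remain. The network $H$ is never changed.

Temporarily remove, one at a time, residents with fewer than $a/(16\ell)$ remaining partners and jobs with fewer than $b/(16\ell)$. This removes at most $e/4+e/4$ pairs, so some pairs survive. Theorem 1 then gives a node $z_i$, a set $X_i$ of $\beta$ residents, and a set $Y_i$ of $\gamma$ jobs with

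$$t(o,z_i)+t(z_i,d)\le\tau\qquad(o\in X_i,\ d\in Y_i). \tag{EC.3}$$

Undo the temporary removals, and delete $X_i$ and $Y_i$ permanently.

Each step destroys at most $2a\beta+2b\gamma\le4\beta\gamma/\eta$ pairs. The number $K$ of steps therefore satisfies

$$K\beta\gamma\ge\eta e/8. \tag{EC.4}$$

The sets $X_i$ are pairwise disjoint, and so are the sets $Y_i$.

*We now bound the overlap between groups.* In a shortest-path tree of $H$ rooted at $z_i$, let $U_i$ be the union of the paths to $X_i\cup Y_i$. We claim that each node $y$ lies in at most $4/\eta$ of these trees.

Consider the indices $i$ for which $y$ lies on the path between $z_i$ and some $o_i\in X_i$. By (EC.3),

$$t(o_i,y)+t(y,d)\le\tau\qquad(d\in Y_i).$$

Among these residents $o_i$, the one closest to $y$ is therefore a partner of every job in every one of these sets $Y_i$. Its degree is below $2a$ and the sets are disjoint, so there are at most $2a/\gamma\le2/\eta$ such indices. Symmetrically, there are at most $2b/\beta\le2/\eta$ indices for which $y$ lies on a path to $Y_i$. This proves the claim, and hence

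$$\sum_i c(U_i)\le4B/\eta.$$

*Finally, we restore the budget.* Apply Lemma 4 to each $U_i$. Each resulting hub costs at most $c(U_i)\le B$. First-fit packing divides the hubs into at most $8/\eta+1\le9/\eta$ groups, each of cost at most $B$. Some group has at least $\eta K/9$ hubs. By (EC.4), its value is at least

$$\frac{\eta K}{9}\cdot\frac\beta3\cdot\frac\gamma2\ge\frac{\eta^2e}{432}=\Omega\Big(\frac{|R|}{\log^{2k+4}N}\Big).$$

For planar networks, $k=3$. ∎

### EC.2.2. Proof of Theorem 2(ii)

Define $R$ and $\ell$ as above. Some class $O_1$ of residents, with degrees in $[a,2a)$, has $2a|O_1|\ge|R|/\ell$. Among their locations, choose a maximal set of centers that are pairwise more than $2\tau$ apart in $H$. Grow a shortest-path forest from the centers.

By maximality, every resident in $O_1$ is within $2\tau$ of its root. Each center has at least $a$ jobs within time $\tau$. These jobs lie in its tree, because every other center is more than $\tau$ away from them. In each tree, the residents from $O_1$ are thus within $3\tau$ of these jobs.

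Apply Lemma 4 to each tree. The trees are disjoint, so the hubs cost at most $B$ in total. Their value is at least $(|O_1|/3)(a/2)\ge|R|/(12\ell)$. ∎

### EC.2.3. Proof of Proposition 1

Let $M=4^m$, $T=2mM$ and $B=2m$. Put $v_{ij}=2^{i-j+m}$ and $s_j=\sum_{i=1}^{m-1}v_{ij}<M/2$. Take the grid with nodes $(i,j)$, $1\le i,j\le m$, and add leaves $o_i$ with one resident each and leaves $d_j$ with one job each. The links are as follows.

| Link | Time | Cost |
|---|---|---|
| $(i,j)$ to $(i,j+1)$ | $M$ | 0 |
| $(i,j)$ to $(i+1,j)$ | $M+v_{ij}$ | 0 |
| $o_i$ to $(i,1)$ | $iM$ | 1 |
| $(m,j)$ to $d_j$ | $(m-j+1)M-s_j$ | 1 |

The whole network is feasible. The route from $o_i$ along row $i$ and then along column $j$ to $d_j$ takes time $T-\sum_{l<i}v_{lj}\le T$. Thus $A_T=m^2$.

Give $o_i$ height $0$, node $(i,j)$ height $(i+j-1)M$, and $d_j$ height $T-s_j$. The time of each link is at least the height difference of its ends, which exceeds $M/2$. Any walk of time at most $T$ from a resident to a job must therefore ascend at every step.

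Suppose that such a walk goes from $o_{i'}$ to $d_{j'}$ through $(i,j)$, with $i'\ne i$ and $j'\ne j$. Then $i'<i$ and $j'>j$. The walk enters row $i$ in a column at most $j$, and enters every later row in a column at most $j'$. Since $v_{ij}$ decreases in $j$, its time is at least

$$T+v_{i-1,j}-\sum_{l<i}v_{lj'}>T,$$

a contradiction. An ascending walk also cannot pass through a leaf. Every hub therefore has at most one resident on $I$ or at most one job on $J$.

A hub with $x\ge1$ residents and $y\ge1$ jobs consequently costs at least $x+y>xy$. The value of a hub system is at most $\sum_ip(I_i)w(J_i)$, which is at most its cost and hence at most $2m$. ∎

## EC.3. Proofs of the Algorithmic Guarantees

### EC.3.1. Proof of Proposition 2

Each appended candidate sets a positive prize to zero, so at most $|V|$ are appended. The returned design has charge at most $B$ and therefore cost at most $\mu B$.

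Write $\Phi=PW$, where $P$ is the population covered by the given hub system and $W$ is its smallest job count. Take $a=\lceil W/\alpha\rceil$.

Suppose that the subgraphs $I$ in the current list cover fewer than $P/2$ residents. The given hubs then have $\sum_i\pi(I_i)>P/2$, so one of them has $\pi(I_i)>0$ and a prize-to-cost ratio of at least $P/(2B)$. Step 1 tries its root with $r=\operatorname{depth}(I_i)$, $b_1=c(I_i)$ and $b_2=c(J_i)$. It thus finds a candidate with ratio at least $P/(2\alpha B)$.

Hence the final list either covers at least $P/2$ residents, or has total charge above $B$ with every ratio at least $P/(2\alpha B)$. In both cases it covers at least $P/(2\alpha)$ residents. If Step 3 splits the list, one of the two parts covers at least half of them. Each covered resident reaches at least $W/\alpha$ jobs within time $\tau$, so $A_\tau\ge PW/(4\alpha^2)$. ∎

### EC.3.2. Proof of Theorem 3

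*We first construct the oracles.* Form a digraph with nodes $(v,s)$ for $v\in V$ and $s\in\{0,\dots,r\}$, rooted at $(z,0)$. For each direction $u\to v$ of each link $e$, add the arcs $(u,s)\to(v,s+t_e)$ with cost $c_e$.

A tree of depth at most $r$ lifts to an arborescence of the same cost. Conversely, an arborescence projects to a subgraph of no greater cost that connects all its nodes to $z$ within time $r$. The prize of the projection is a coverage function, and so is monotone submodular.

Ghuge and Nagarajan (2022) give a quasi-polynomial $O(\log n/\log\log n)$-approximation for maximizing a monotone submodular function of the nodes of a rooted arborescence, subject to a cost budget, in an $n$-node digraph. This is an $(O(\log N),1)$-oracle.

For polynomial time, we use the following result of Charikar et al. (1999). For fixed $\delta'>0$, given a rooted digraph with at most $N$ terminals and a quota, one can find in polynomial time an arborescence that reaches the quota of terminals at a cost within $\zeta=O(N^{\delta'})$ of the minimum.

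Delete the nodes that cannot be reached from the root at cost at most $b$. For each $v$, add $\pi_v$ terminals, each with a free arc from every remaining copy of $v$. Choose the largest quota for which the output costs at most $\zeta b$. This quota is at least the optimal prize. If $b=0$, return the projection of the output.

Otherwise, remove the terminals and cut an Euler tour of the output into segments of cost at most $\varepsilon b$. This covers its nodes by $O(1+\zeta/\varepsilon)$ subarborescences, each of cost at most $\varepsilon b$. Join the one with the largest prize to the root by a path of cost at most $b$. This gives an $(O(N^{\delta'}),1+\varepsilon)$-oracle for fixed $\varepsilon$.

*Next, we reduce $g$ to a rectangular impedance.* Assume $\mathrm{OPT}>0$. Let $H^*$ be optimal, and let $g^*\le\mathrm{OPT}$ be the largest reward of a resident-job pair in $H^*$. Pairs with reward at most $g^*/(2N^2)$ contribute at most $\mathrm{OPT}/2$. The others fall into $O(\log N)$ classes within which rewards differ by a factor of at most 2. If $\tau$ is the largest travel time in the most valuable class, then

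$$g(\tau)A_\tau(H^*)=\Omega(\mathrm{OPT}/\log N).$$

Moreover, every design satisfies $F_\lambda(H)\ge g(\tau)A_{\lambda\tau}(H)$.

*Finally, we combine the losses.* Take $\lambda=1$ in case (i) and $\lambda=3$ in case (ii). Run Algorithm 1 with horizon $\lambda\tau$ for all $\tau\in\{0,\dots,T\}$ and all $a\in\{1,\dots,N\}$. Keep the output that maximizes $g(\tau)A_{\lambda\tau}$. By Theorem 2 and Proposition 2, the ratio is $O(\alpha^2\log^{2k+5}N)$ in case (i) and $O(\alpha^2\log^2N)$ in case (ii). The two oracles, the second with $\delta'=\delta/3$, give the stated bounds. ∎

### EC.3.3. Proof of Remark 4

Lemmas 2 and 3 never use symmetry of $t$. In Lemma 2, direct the forest toward the sampled jobs, and apply Lemma 1 throughout to the underlying undirected graph. Theorem 1 therefore holds for directed networks.

In Section EC.2.1, replace $U_i$ by a shortest-path in-tree from $X_i$ to $z_i$ and a shortest-path out-tree from $z_i$ to $Y_i$. The same argument places each node in at most $2/\eta$ trees of each kind. Omit Lemma 4 and use these two trees as the hub, which costs at most $2B$. Pack the hubs into groups of cost at most $2B$. Then run Algorithm 1 with budget $2B$, reversing the arcs in the oracle calls for $I$. ∎

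## EC.4. Proof of Theorem 4

A label cover instance consists of a bipartite graph $(\mathcal U,\mathcal V,\mathcal E)$, a set of labels for each vertex, and a set of allowed label pairs for each edge. By Arora et al. (1998) and Raz (1998), a 3SAT formula of size $m$ and an integer $j\ge1$ can be turned into such an instance in time $m^{O(j)}$ with the following property. If the formula is satisfiable, some labeling satisfies every edge. Otherwise, every labeling satisfies at most a fraction $s=2^{-\Omega(j)}$ of the edges.

*We first construct the network.* Put one resident at each $u\in\mathcal U$ and one job at each $v\in\mathcal V$. For each vertex $u$ on either side and each label $\xi$, add a node $(u,\xi)$. Join it to $u$ by a link of time 0 and cost $\deg(u)$. For each edge $uv$ and each allowed pair $(\xi,\xi')$, join $(u,\xi)$ to $(v,\xi')$ by a link of time 1 and cost 0. Use rectangular impedance with $T=1$, and set $B=2|\mathcal E|$.

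If the formula is satisfiable, building the links of a satisfying labeling shows that $\mathrm{OPT}\ge|\mathcal E|$.

*Next, we bound the value in the unsatisfiable case.* Let $c(H)\le2B$, and let $L(u)$ be the set of labels whose links to $u$ are built. Then

$$\sum_{uv\in\mathcal E}\big(|L(u)|+|L(v)|\big)\le4|\mathcal E|.$$

Every path from a resident to a job uses an odd number of links of time 1. Since $\lambda<3$, a pair $(u,v)$ counts toward $F_\lambda(H)$ only if $uv\in\mathcal E$ and $L(u)\times L(v)$ contains an allowed pair.

Put $x=s^{-1/3}$. At most $4|\mathcal E|/x$ edges have $|L(u)|+|L(v)|>x$. Choosing a uniform label from each nonempty list satisfies each of the other counted edges with probability at least $x^{-2}$, so there are at most $x^2s|\mathcal E|$ of them. Thus

$$F_\lambda(H)\le5s^{1/3}|\mathcal E|.$$

*Finally, we choose the parameters.* Let $j=\lceil(\log m)^{2/\varepsilon}\rceil$. Then $\log N=O(j^{1+\varepsilon/2})$, so $\log^{1-\varepsilon}N=o(j)$, whereas $s^{1/3}=2^{-\Omega(j)}$. For large $m$, an algorithm with the stated guarantee would distinguish the two cases. It would therefore decide 3SAT in quasi-polynomial time. ∎
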